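# THE PRICE OF AN A PRIORI SEQUENCE IN HIGH-DIMENSIONAL VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

We ask what a priori routing and re-optimization cost in the probabilistic vehicle routing problem once the radial term, which every strategy must pay, is subtracted. Customers are uniform in the $d$-dimensional unit cube. Demands are independent, identically distributed bounded integers that take two consecutive values with positive probability. Letting the number $n$ of customers grow first and then the dimension, we find the exact limit of the expected remaining cost for both a priori strategies of Bertsimas and for re-optimization with split service. The capacity may be constant, grow more slowly than $n^{1/d}$, or grow faster; re-optimization at constant capacity is treated for binary demand only. For large capacity, the best sequence that skips idle customers costs $\rho(p)$ times as much as re-optimization, where $p$ is the probability of positive demand. Here $\rho(p)$ is the value of an explicit convex program, exceeds 1 for $p<1$, and tends to $\sqrt2$ as $p\to0$. For slowly growing capacity and binary demand, the ratio of the remaining costs is $4\rho(p)/\pi$.

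---

A vehicle of capacity $Q$ must collect random demands from $n$ customers and bring them to a depot. Under *re-optimization*, the operator learns the demands and computes the shortest routes each day. Bertsimas (1992) proposed fixing one order of the customers in advance and following it by one of two rules.

**Strategy a**

Every customer is visited. If the vehicle becomes exactly full, it unloads at the depot and proceeds to the next customer. If a demand does not fit, the vehicle takes what it can, unloads, and comes back for the rest.

**Strategy b**

The rule is the same, but customers with zero demand are not visited.

Theorem 5 of Bertsimas compares the three strategies for uniform customers in the plane. When $Q=o(\sqrt n)$ they have the same leading term. That term, however, is the *radial* cost of carrying each unit to the depot, and it does not depend on the routes. When $Q/\sqrt n\to\infty$, the costs involve unknown constants, and Bertsimas conjectured that Strategy **b** matches re-optimization. He also noted that the analysis extends to $d$ dimensions.

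We study the part of the cost that routing can influence. *After the radial term is removed, how many nearest-neighbor distances per customer does each strategy pay in high dimension?* One might expect Strategy **b** to lose nothing there, because the tenth nearest neighbor of a customer is hardly farther away than the first.

The answer is different. Let $p$ be the probability of positive demand, and let $n\to\infty$ and then $d\to\infty$. For binary demand with $0<p<1$ and $1\ll Q\ll n^{1/d}$, Strategy **a**, Strategy **b** and re-optimization pay, respectively,
$$1,\qquad p\,\rho(p),\qquad p\,\pi/4,$$
where $1<\rho(p)\le\sqrt{2-p}$. Theorem 1 gives the corresponding limits for constant and for large capacities, and for more general demand. Every limit is an iterated one of this kind. We do not determine any constant in the plane, and we do not treat $Q$ of order exactly $n^{1/d}$.

The factors $\rho(p)$ and $\pi/4$ have separate causes. Successive nearest-neighbor steps in high dimension are almost orthogonal, so skipping customers is expensive unless the sequence keeps turning back on itself, which lengthens its steps. The constant $\rho(p)$ is the value of the best compromise. A re-optimized trip, on the other hand, knows where it will become full. It can drift away from the depot during its first half and back during its second, which produces the factor $\pi/4$.

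**Brief Literature Review**

The probabilistic traveling salesman problem (PTSP) is due to Jaillet (1988). Its asymptotic equivalence with re-optimization in the plane was also conjectured by Bertsimas, Jaillet and Odoni (1990). Bowler, Fink and Ball (2003) give numerical evidence against it.

The closest exact results concern deterministic, uncapacitated problems. Rhee (1992) showed that the traveling salesman constant is asymptotic to $\sqrt{d/2\pi e}$, which is one nearest-neighbor distance per customer. This is the case $p=1$ of our Propositions 2 and 4. Bertsimas and van Ryzin (1990) and Talagrand (1992) obtained analogous results for trees and matchings. We know of no such determination for the PTSP with $p<1$ or for capacitated routing.

For unit demands, Haimovich and Rinnooy Kan (1985) identified the radial term. Rhee (1994) showed that, for fixed capacity and uniform customers in a disc, the next term is a constant multiple of $\sqrt n$. Daganzo (1984) estimated the planar second term heuristically, using zones elongated toward the depot. The idea of serving customers during radial travel, which we use, appears there and in Mathieu and Zhou (2021). Worst-case guarantees for fixed orders were obtained by Gupta, Nagarajan and Ravi (2012) and made tight by Zhao and Xiao (2026). Both papers use a uniformly random initial load; in our Proposition 1 the demands supply that randomness.

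Section 1 defines the model and the constants. Section 2 removes the capacity from the a priori problems. Section 3 proves matching lower and upper bounds. Section 4 contains the limit theorem and its consequences, and Section 5 concludes.

## 1. FORMAL DEFINITION AND NOTATION

The locations $X_1,\dots,X_n$ are independent and uniform in $[0,1]^d$, $d\ge2$. The depot is at the origin and $|\cdot|$ is the Euclidean norm. The demands $D_i$ are independent copies of a variable $D\in\{0,\dots,K\}$, independent of the locations, with $K\le Q$. Put
$$p_k=\Pr\{D=k\},\qquad p=\Pr\{D>0\},\qquad q=1-p,\qquad \mu=E[D].$$
The law of $D$ is fixed, and we assume throughout that
$$\alpha:=\max_k p_kp_{k+1}>0.\tag{1}$$
Binary demand with $0<p<1$ satisfies (1).

As under the a priori strategies, re-optimization may divide the units of one customer among several trips. Let $R$ be its length. Let $\bar L^a_\tau$ and $\bar L^b_\tau$ be the expected lengths of a sequence $\tau$ under the two strategies, given the locations.

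Let $\omega_d$ be the volume of the unit ball, and define the nearest-neighbor scale $\ell$ by $n\omega_d\ell^d=1$. We use the standard bounds $\omega_d\le(2\pi e/d)^{d/2}$ and $\omega_{d-1}\le d\omega_d$. With $\mathrm{Rad}=(2\mu/Q)\sum_i|X_i|$, the quantities of interest are
$$\Delta^a=\frac{E[\min_\tau\bar L^a_\tau-\mathrm{Rad}]}{n\ell},\qquad 
\Delta^b=\frac{E[\min_\tau\bar L^b_\tau-\mathrm{Rad}]}{n\ell},\qquad
\Delta^R=\frac{E[R-\mathrm{Rad}]}{n\ell}.$$
We distinguish three cases.

1. $Q$ is a constant.
2. For each $d$, $Q\to\infty$ and $Q/n^{1/d}\to0$ as $n\to\infty$.
3. For each $d$, $Q/n^{1/d}\to\infty$ as $n\to\infty$.

We write $\liminf^*$ for $\liminf_{d}\liminf_{n}$, define $\limsup^*$ likewise, and write $\lim^*$ when the two agree. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $d$ and all auxiliary parameters fixed. Unless stated otherwise, $C$ denotes constants that depend only on the law of $D$.

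**The a priori constant.** Let $w_k=pq^{k-1}$ and $G_k(z)=1+z+\dots+z^{k-1}$ for $k\ge1$. For a real polynomial $f$, let $\|f\|$ be the Euclidean norm of its coefficients. Define
$$F(f)=\sum_{k\ge1}w_k\|G_kf\|,\qquad \rho(p)=\inf\{F(f):f(0)=1\}.\tag{2}$$
Since $F$ is a norm, this is a convex program. Clearly $\rho(1)=1$. Also,
$$\|G_k\cdot(1-tz)\|^2=1+t^2+(k-1)(1-t)^2.\tag{3}$$
Taking $t=q$ and applying Jensen's inequality gives $\rho(p)\le F(1-qz)\le\sqrt{2-p}$.

**The re-optimization constants.** Let $\kappa$ be the nonincreasing step function on $[0,1]$ that takes each value $k\ge1$ on an interval of length $kp_k/\mu$. Define
$$\sigma_Q=\frac{2p}{Q^2}\sum_{i=1}^{Q-1}\sqrt{i(Q-i)},\qquad 
\sigma_\infty=\mu\int_0^1\frac{\sqrt{1-\lambda^2}}{\kappa(\lambda)}\,d\lambda .\tag{4}$$
For binary demand, $\sigma_\infty=p\pi/4$.

We need two classical facts.

**(F1)** *Any $N\le n$ points of the cube have a tour of length at most $34\,\ell\sqrt{Nn}$.*

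Indeed, by the pigeonhole principle, two of any $N\ge2$ points are within $2\sqrt dN^{-1/d}$ of each other. Removing one and reinserting it gives, by induction, a tour of length at most $8\sqrt dN^{1-1/d}$. This is at most $8\sqrt{2\pi e}\,n\ell\,(N/n)^{1/2}$.

**(F2)** (Haimovich and Rinnooy Kan 1985; Altinkemer and Gavish 1990.) *Units located at points $x_u$ can be collected at cost at most $(2/Q)\sum_u|x_u|$ plus the length of any tour through these points and the depot.*

## 2. THE EXPECTED LENGTH OF AN A PRIORI SEQUENCE

For $\tau=(x_1,\dots,x_n)$, let $L_\tau$ be the length of the tour from the depot through $\tau$. Let $T_\tau$ be its expected length when idle customers are skipped and capacity is ignored.

**Proposition 1.** *For all locations and every $\tau$, both*
$$\bar L^a_\tau-\mathrm{Rad}-(1-p/Q)L_\tau\quad\text{and}\quad\bar L^b_\tau-\mathrm{Rad}-(1-1/Q)T_\tau$$
*are at most $C\sqrt d\,\min(Q,n/Q)$ in absolute value. This is $o(n\ell)$ in each of the three cases.*

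**Proof.** Let $\gamma_i$ and $\delta_i$ be the probabilities that the capacity is exactly reached, and exceeded, at position $i$. Put $s(i,j)=|x_i|+|x_j|-|x_i-x_j|$, with $x_{n+1}=0$, and $\bar s_i=\sum_{i<j\le n}w_{j-i}s(i,j)$. By Theorem 2 of Bertsimas (1992),
$$\bar L^a_\tau=L_\tau+\sum_i\big(2\delta_i|x_i|+\gamma_is(i,i+1)\big),\qquad
\bar L^b_\tau=T_\tau+\sum_i\big(2\delta_i|x_i|+\gamma_i\bar s_i\big).$$
Summing $s$ over consecutive visited customers shows that
$$\sum_is(i,i+1)=2\sum_i|x_i|-L_\tau,\qquad p\sum_i\bar s_i=2p\sum_i|x_i|-T_\tau .$$
Both differences would therefore vanish if $\gamma_i=p/Q$ and $\delta_i=(\mu-p)/Q$. Hence they are at most $2\sqrt d\,\mathcal E$ in absolute value, where
$$\mathcal E=\sum_i\big(|\gamma_i-p/Q|+|\delta_i-(\mu-p)/Q|\big).$$

Since $\sum_i(\gamma_i+\delta_i)=E\lfloor\sum_iD_i/Q\rfloor$, we have $\mathcal E\le2n\mu/Q$.

For the other bound, let $\pi_i(k)=\Pr\{D_1+\dots+D_{i-1}\equiv-k \pmod Q\}$. Then
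$$\gamma_i=\sum_{k\ge1}p_k\pi_i(k),\qquad \delta_i=\sum_{k\ge1}\Pr\{D>k\}\pi_i(k).$$
By (1), the characteristic function of $D$ at $\theta$ has modulus at most $1-2\alpha\sin^2(\theta/2)$. Fourier inversion modulo $Q$ gives
$$\sum_i\Big|\pi_i(k)-\frac1Q\Big|\le\frac1Q\sum_{j=1}^{Q-1}\frac1{2\alpha\sin^2(\pi j/Q)}=\frac{Q^2-1}{6\alpha Q}.$$
Thus $\mathcal E\le\mu Q/(6\alpha)$. ∎

Define
$$P(\tau)=\sum_{1\le i<j\le n}w_{j-i}|x_i-x_j|.$$
Then $0\le T_\tau-pP(\tau)\le2\sqrt d$, and $L_\tau$ is $T_\tau$ evaluated at $p=1$. Both a priori problems thus reduce to minimizing $P$ for some $p\in(0,1]$.

## 3. BOUNDS FOR THE THREE STRATEGIES

### 3.1. Lower Bound for A Priori Sequences

For points $x_0,\dots,x_m$ with steps $y_j=x_j-x_{j-1}$, let the *height* $h_j$ be the distance from $y_j$ to the span of $y_1,\dots,y_{j-1}$. We show that heights control the cost, and that their product is rarely small.

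**Lemma 1.** *Suppose that all heights are positive. Put $x_i=x_0$ for $i<0$ and $x_i=x_m$ for $i>m$. Then*
$$\sum_{k\ge1}w_k\sum_{i\in\mathbb Z}|x_i-x_{i-k}|\ \ge\ \rho(p)\sum_{j=1}^mh_j.\tag{5}$$

**Proof.** In the Gram–Schmidt basis $e_1,\dots,e_m$, write $y_j=\sum_{t=0}^{j-1}f_{j,t}e_{j-t}$, so that $f_{j,0}=h_j$. Let $f_j(z)=\sum_tf_{j,t}z^t$, and let $f_j=0$ for $j\notin\{1,\dots,m\}$.

The coordinate of $x_i-x_{i-k}$ on $e_{i-u}$ is the coefficient of $z^u$ in $\sum_{s=0}^{k-1}z^sf_{i-s}(z)$. This polynomial therefore has norm $|x_i-x_{i-k}|$. Its sum over $i$ is $G_kf$, where $f=\sum_jf_j$. By the triangle inequality, the left side of (5) is at least $F(f)\ge\rho(p)f(0)$. ∎

**Lemma 2.** *Let $d>m$, $B\ge1$ and $0<\theta<1$. Let $Z$ be the number of ordered $(m+1)$-tuples of distinct customers whose steps have length at most $B\ell$ and for which $h_1\cdots h_m\le(\theta\ell)^m$. Then*
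$$E[Z]\le n\big(\theta^{d-m}(2Bd)^m\big)^m .$$
*In particular, $\lim^*E[Z]/n=0$.*

**Proof.** Bound the indicator of the condition on the heights by $\prod_j(\theta\ell/h_j)^{d-m}$, and integrate over $y_m,\dots,y_1$ in turn. Given the earlier steps, split $y_j$ into its component in their span and its orthogonal component. Polar coordinates for the latter give
$$n\int_{|y_j|\le B\ell}\Big(\frac{\theta\ell}{h_j}\Big)^{d-m}dy_j\le n(\theta\ell)^{d-m}(2B\ell)^{j-1}\,d\,\omega_{d-j+1}(B\ell)^{m-j+1}.$$
Since $n\ell^d=1/\omega_d$ and $\omega_{d-j+1}\le d^{j-1}\omega_d$, this is at most $\theta^{d-m}(2Bd)^m$. The choice of $x_0$ contributes a factor $n$. ∎

**Proposition 2.** *For $0<p\le1$, $\ \liminf^*E[\min_\tau P(\tau)]/(n\ell)\ge\rho(p)$.*

**Proof.** Fix $m,B,\theta$. Suppose first that $P(\tau)\le2n\ell$. The total length $L$ of the steps of $\tau$ is then at most $P(\tau)/w_1\le2n\ell/p$.

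Sum the left side of (5) over the $n-m$ windows $(x_s,\dots,x_{s+m})$. Each pair of customers lies in at most $m$ windows, so the terms with both indices inside their window contribute at most $mP(\tau)$. For each $k$, a window has fewer than $2k$ other nonzero terms. Each is bounded by the total length of its first, or its last, $\min(k,m)$ steps. Over all windows, these terms contribute at most
$$2L\sum_kw_kk^2\le8n\ell/p^3 .$$

At most $mL/(B\ell)$ windows contain a step longer than $B\ell$. All but $Z$ of the others have $h_1\cdots h_m>(\theta\ell)^m$, and hence $\sum_jh_j\ge m\theta\ell$. Lemma 1 now yields
$$\frac{P(\tau)}{n\ell}\ge\rho(p)\,\theta\Big(1-\frac mn-\frac{2m}{pB}-\frac Zn\Big)-\frac8{mp^3}.$$
This also holds when $P(\tau)>2n\ell$, because $\rho(p)<2$. Take expectations and apply Lemma 2. Then let $B\to\infty$, $m\to\infty$ and $\theta\to1$, in this order. ∎

### 3.2. Lower Bound for Re-optimization

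We describe a trip by the locations $x_1,\dots,x_j$ of the units it collects. By the triangle inequality, the units of one customer may be taken to be consecutive; they form a *visit*. The *excess* of the trip is its length minus $(2/Q)\sum_i|x_i|$. The expected total excess of an optimal solution is $n\ell\Delta^R$.

For $|\lambda|\le1$, put
$$c_\lambda(x,y)=|y-x|-\lambda(|y|-|x|)\ \ge\ (1-|\lambda|)\,|y-x|.$$
Comparing the coefficients of each $|x_i|$ gives, for any sequence of points,
$$I:=|x_1|+\sum_{i<j}|x_{i+1}-x_i|+|x_j|-\frac2j\sum_i|x_i|=\sum_{i<j}c_{1-2i/j}(x_i,x_{i+1}).\tag{6}$$
The excess of a trip is therefore the following sum of nonnegative terms:
$$\sum_{i<j}c_{1-2i/j}(x_i,x_{i+1})+2\Big(\frac1j-\frac1Q\Big)\sum_i|x_i|.\tag{7}$$

Fix $0<\varepsilon<1$. Call a customer $x$ *ordinary* if $|x|\ge\varepsilon$ and
$$c_\lambda(x,y)\ge\big(\sqrt{1-\lambda^2}-\varepsilon\big)\ell\tag{8}$$
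for all other customers $y$ and all $|\lambda|\le1$. Let $N_0$ be the number of customers that are not ordinary.

**Lemma 3.** $\lim^*E[N_0]/n=0$.

**Proof.** We have $\Pr\{|X_1|<\varepsilon\}\le\varepsilon^d$. Suppose that $|x|\ge\varepsilon$ and that (8) fails. Then $1-\lambda^2>\varepsilon^2$, so $1-|\lambda|\ge\varepsilon^2/2$ and $|y-x|\le2\ell/\varepsilon^2$.

Write $(y-x)/\ell=v\,x/|x|+u$ with $u\perp x$. Then $(|y|-|x|)/\ell=v+o(1)$ uniformly. By the Cauchy–Schwarz inequality,
$$c_\lambda(x,y)/\ell=\sqrt{v^2+|u|^2}-\lambda v+o(1)\ge\sqrt{1-\lambda^2}\,|u|-o(1).$$
Hence $|u|\le1-\varepsilon/2$ for large $n$. So $y$ lies in a cylinder, determined by $x$, of length $4\ell/\varepsilon^2$ and radius $(1-\varepsilon/2)\ell$. The expected number of other customers in it is at most $4d\varepsilon^{-2}(1-\varepsilon/2)^{d-1}$, which tends to 0 as $d\to\infty$. ∎

**Proposition 3.** *In Case 1 with binary demand, $\liminf^*\Delta^R\ge\sigma_Q$. In Case 2, $\liminf^*\Delta^R\ge\sigma_\infty$.*

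**Proof.** Call a trip *short* if $j<Q$ in Case 1, or if $j\le Q/2$ in Case 2. For large $n$, each unit of an ordinary customer on a short trip contributes at least $\ell$ to the second sum in (7). In Case 2 this uses $Q\ell\to0$.

*Case 1.* Apply (8) to the steps of the full trips. Since
$$\sum_{i<Q}\sqrt{1-(1-2i/Q)^2}=Q\sigma_Q/p\le Q,$$
the total excess is at least $\ell\big((\sigma_Q/p-\varepsilon)\sum_iD_i-N_0\big)$. Apply Lemma 3 and let $\varepsilon\to0$.

*Case 2.* If $u$ is the $i$th of $j$ units on a trip, give it a label $\lambda_u$ uniform on $[1-2i/j,\,1-2(i-1)/j]$. Let $D_u$ be the demand of its customer.

Consider a visit to an ordinary customer, ending at unit $i$ of a trip that is not short. It contributes at least $(\sqrt{1-\lambda^2}-\varepsilon)\ell$ to (7), where $\lambda=1-2i/j$; for the last visit this is trivial. The visit contains at most $D_u$ units, and their labels are within $4K/Q=o(1)$ of $\lambda$. Thus, for large $n$, the total excess is at least
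$$\ell\Big(\sum_u\frac{\sqrt{1-\lambda_u^2}}{D_u}-2\varepsilon Kn-N_0\Big).$$

There are $(\mu+o(1))n$ units almost surely. For a uniformly chosen unit, $|\lambda_u|$ is uniform on $[0,1]$, and the law of $D_u$ tends to $(kp_k/\mu)_{k\ge1}$. By the rearrangement inequality, the mean of $\sqrt{1-\lambda_u^2}/D_u$ is smallest when $D_u$ is nonincreasing in $|\lambda_u|$. The expected sum is therefore at least $(\sigma_\infty-o(1))n$. Apply Lemma 3 and let $\varepsilon\to0$. ∎

### 3.3. A Packing Lemma

Both upper bounds divide almost all customers into groups of a prescribed shape. We use the fractional form of the Frankl–Rödl–Pippenger theorem.

**(F3)** (Kahn 1996.) *For every $m$ and $\varepsilon'>0$ there is $\delta>0$ with the following property. Let the edges of an $m$-uniform hypergraph on $N$ vertices carry nonnegative weights. Suppose the weights total at most 1 at each vertex and at most $\delta$ at each pair of distinct vertices. Then there is a family of disjoint edges whose size is at least the total weight minus $\varepsilon'N$.*

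Given $B\ge1$, let $\xi_2,\dots,\xi_m$ be independent and uniform in the ball of radius $B^{1/d}$ about 0. A *pattern* is a random tuple $Y$ of the form
$$Y_1=0,\qquad Y_j=\xi_j+g_j(\xi_2,\dots,\xi_{j-1}),$$
where the $g_j$ are affine and do not depend on $n$. For fixed $m$ and $B$, the $\xi_j$ together with any given unit vector are asymptotically orthonormal, in probability, as $d\to\infty$. The *shape* of a tuple $(x_1,\dots,x_m)$ is $((x_j-x_1)/\ell)_{j\le m}$.

**Lemma 4.** *Given $m\ge2$, $\nu>0$ and $0<\varepsilon<1/4$, there is $B$ such that the following holds in every dimension. Let $Y$ be a pattern, $\mathcal G$ a set with $\Pr\{Y\in\mathcal G\}\ge1-\varepsilon$, and $H$ a fixed cube. Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes on $\mathbb R^d$ of intensity $\nu n$. Then $\Pi_1\times\dots\times\Pi_m$ contains disjoint tuples, lying in $H$ and with shapes in $\mathcal G$, whose expected number is at least $(1-4\varepsilon-o(1))\,\nu n\operatorname{vol}H$.*

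**Proof.** Let $\varphi(x_1,\dots,x_m)$ be the density of $(\ell Y_2,\dots,\ell Y_m)$ at $(x_2-x_1,\dots,x_m-x_1)$. For a nonempty set $A$ of indices, let $\varphi_A$ be the integral of $\varphi$ over the coordinates outside $A$. It is the joint density of the differences $\ell(Y_j-Y_{\min A})$ for $j\in A$, $j>\min A$. Given $\xi_2,\dots,\xi_{j-1}$, the difference with index $j$ is uniform on a ball of volume $B/n$. Hence
$$\varphi_A\le(n/B)^{|A|-1}.$$
Also, $\varphi_A$ has integral 1 when any one coordinate is held fixed.

Give each tuple the weight $(\nu n)^{1-m}\varphi$. Let $t(x)$ and $t(x,y)$ be the total weights at a point and at a pair. By the Mecke formula, $E[t(x)]=1$ at a typical point $x$ of $\Pi_i$. In $E[t(x)^2]$, the pairs of tuples that agree exactly in the positions $A\ni i$ contribute
$$(\nu n)^{1-|A|}\int\varphi_A^2\prod_{j\in A\setminus\{i\}}dx_j\le(\nu B)^{1-|A|}.$$
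The set $A=\{i\}$ contributes 1. With $\nu B\ge1$ and $\eta=2^m/(\nu B)$, it follows that
$$\operatorname{Var}t(x)\le\eta,\qquad E\sum_{y\ne x}t(x,y)^2\le m\eta .$$
The second bound holds because the sum counts each pair of tuples $|A|-1$ times.

Take $\delta$ from (F3) with $\varepsilon'=\varepsilon/m$. Call $x$ *bad* if $t(x)>1+\varepsilon$, or if $t(x,y)>\delta$ for some $y$. The inequalities of Chebyshev, Markov and Cauchy–Schwarz give
$$E[t(x);\,x\text{ bad}]\le\sqrt{(1+\eta)(\eta/\varepsilon^2+m\eta/\delta^2)}.$$
Choose $B$ so that this is at most $\varepsilon/m$. This choice does not involve $d$.

Keep the tuples that lie in $H$, have shape in $\mathcal G$, and contain no bad point. Since $Y$ is bounded and $\ell\to0$, their expected total weight is at least $(1-2\varepsilon-o(1))\nu n\operatorname{vol}H$. Divide the weights by $1+\varepsilon$ and apply (F3). The expected number of vertices is $m\nu n\operatorname{vol}H$, and the claim follows. ∎

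To apply the lemma, take a Poisson number of customers with mean $n$ and assign them independently to the layers $\Pi_j$. Returning to exactly $n$ customers destroys $O(\sqrt n)$ tuples in expectation. If demands are ignored, we may take $\nu=1/m$. We may instead require the customers in $\Pi_j$ to have a prescribed demand $k_j$, provided that
$$\nu\,\#\{j:k_j=k\}\le p_k\quad\text{for all }k.\tag{9}$$

### 3.4. Upper Bound for A Priori Sequences

**Proposition 4.** *For $0<p\le1$, $\ \limsup^*E[\min_\tau P(\tau)]/(n\ell)\le\rho(p)$.*

**Proof.** Fix a polynomial $f=\sum_tf_tz^t$ with $f_0=1$. In this proof $C$ depends only on $f$ and $p$. Take $m$ large, $\nu=\varepsilon=1/m$, and the pattern with steps
$$Y_j-Y_{j-1}=\sum_{t=0}^{j-2}f_t\,\xi_{j-t}.$$
The coefficient of $\xi_{j-u}$ in $Y_j-Y_{j-k}$ is the coefficient of $z^u$ in $G_kf$. By asymptotic orthonormality, for large $d$ the inequalities
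$$|Y_j-Y_{j-k}|\le(1+\varepsilon)\|G_kf\|\qquad(1\le k<j\le m)\tag{10}$$
all hold with probability at least $1-\varepsilon$.

Lemma 4 gives at most $n/m$ disjoint tuples whose shapes satisfy (10). They leave $N$ customers uncovered, with $E[N]\le(4/m+o(1))n$. Since $\|G_kf\|\le C\sqrt k$, each tuple has steps of length at most $C\ell$ and diameter at most $C\sqrt m\,\ell$.

List the tuples in the order of a short tour through their first points. Then list the uncovered customers in the order of a short tour. Call a step of the resulting sequence $\tau$ *special* if it is not inside a tuple. There are at most $N+n/m$ special steps. By (F1), their total length $L'$ satisfies
$$E[L']\le \frac nm\,C\sqrt m\,\ell+\frac{34\,n\ell}{\sqrt m}+34\,\ell\sqrt{nE[N]}+\sqrt d\le\frac{Cn\ell}{\sqrt m}$$
for large $n$.

At most $k(N+n/m)$ pairs at lag $k$ span a special step. Their distances total at most $kL'+Ck^2(N+n/m)\ell$. The other pairs obey (10). Summing with the weights $w_k$ gives
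$$E[P(\tau)]/(n\ell)\le(1+1/m)F(f)+C/\sqrt m$$
for large $d$ and then large $n$. Let $m\to\infty$ and minimize over $f$. ∎

The polynomial $1-qz$ has a simple meaning. Each customer is a near neighbor of an exponentially weighted average of its predecessors, which is the expected position of the vehicle. This relation between exponential smoothing and moving averages goes back to Muth (1960).

### 3.5. Upper Bound for Re-optimization

**Proposition 5.** *In Case 1 with binary demand, $\limsup^*\Delta^R\le\sigma_Q$. In Case 2, $\limsup^*\Delta^R\le\sigma_\infty$.*

**Proof.** We first construct tuples, called *arches*, on which (8) is nearly tight. Fix $\varepsilon$, demands $k_1,\dots,k_m\in\{1,\dots,K\}$ with sum $W$, and $\nu$ satisfying (9). For $i<m$, put
$$\lambda_i=1-\frac{2(k_1+\dots+k_i)}W,\qquad v_i=\frac{\lambda_i}{\sqrt{1-\lambda_i^2}}.$$
Let $V_i=v_1+\dots+v_{i-1}$ and $S=\sum_{i<m}\sqrt{1-\lambda_i^2}$. Then
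$$\sqrt{1+v_i^2}-\lambda_iv_i=\sqrt{1-\lambda_i^2},\qquad \sqrt{1+v_i^2}\le\frac{Km}{2\sqrt{i(m-i)}}.$$
In particular, $|v_i|\le K\sqrt m$ and $\sum_i\sqrt{1+v_i^2}\le\pi Km/2$.

Partition the unit cube into small subcubes, independently of $n$. After discarding subcubes of total volume at most $\varepsilon$, we may assume that on each subcube $H$ the direction $x/|x|$ is within $\varepsilon$ of a fixed unit vector $\hat e$. In $H$, use the pattern with steps $Y_{i+1}-Y_i=v_i\hat e+\xi_{i+1}$. For large $d$, with probability at least $1-\varepsilon$,
$$\sum_i\big(|Y_{i+1}-Y_i|-\lambda_i\,\hat e\cdot(Y_{i+1}-Y_i)\big)\le S+\varepsilon m,\tag{11}$$
$$\sum_i|Y_{i+1}-Y_i|\le2Km,\qquad \max_i|Y_i-V_i\hat e|\le\sqrt m.\tag{12}$$

The arches are the tuples supplied by Lemma 4 with these shapes and demands. Since $x/|x|$ is the gradient of $|x|$, any tuple in $H$ whose shape satisfies (11) and (12) has
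$$\sum_ic_{\lambda_i}(x_i,x_{i+1})\le(S+C\varepsilon m)\ell.\tag{13}$$
We will also use the following consequence of (F1) and (F2):
$$\text{units left at $N$ customers can be collected with total excess at most }34\,\ell\sqrt{Nn}+2\sqrt d.\tag{14}$$

*Case 1.* If $Q=1$ the excess is zero. Otherwise take $m=Q$, $k_j=1$ and $\nu=p/Q$. Each arch is a full trip, with excess bounded by (13). The expected number of units left is at most $(5\varepsilon+o(1))n$. Since $pS/Q=\sigma_Q$, we obtain $\limsup^*\Delta^R\le\sigma_Q+C\sqrt\varepsilon$. Let $\varepsilon\to0$.

*Case 2.* Trips are now much longer than arches. We cut the arches into blocks and reassemble the blocks into exactly full trips.

*Step 1: Parameters.* Let $M$ be a large integer, $m=M^4$ and $\varepsilon=M^{-2}$. Use each $k\ge1$ with $p_k>0$ a number of times within 1 of $mp_k/p$. Split its occurrences as evenly as possible between an initial nondecreasing part and a final nonincreasing part of $k_1,\dots,k_m$. Take the largest $\nu$ allowed by (9), so that $p(1-C/m)\le\nu m\le p$.

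As $M\to\infty$, we have $\nu W\to\mu$. Position $i$ occupies a $\lambda$-interval of length $2k_i/W$, so convergence of Riemann sums gives
$$\nu S\to\sigma_\infty.\tag{15}$$

*Step 2: Equalizing the supply of arches.* Work in one subcube $H$. Tile space by cubic cells of volume $m/(\nu n)$, indexed by $\mathbb Z^d$. Their side is $\zeta\ell$, where $\zeta=(m\omega_d/\nu)^{1/d}$ does not depend on $n$. For large $d$ we have $\zeta\sqrt d\le5$.

In each cell meeting $H$, keep at most $m$ of the arches that start there. First points belong to $\Pi_1$, which has a Poisson number of points with mean $m$ in each cell. So at most $\sqrt m=\varepsilon m$ arches per cell are discarded in expectation.

Bring the number in each such cell up to exactly $m$ by adding *fictitious* arches. They have shape $(V_i\hat e)_{i\le m}$, which satisfies (11) and (12), and carry fictitious demands $k_1,\dots,k_m$. Their expected proportion is at most $5\varepsilon+o(1)$. Label the arches of each cell $1,\dots,m$.

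*Step 3: Chains.* Cut each arch into $M$ blocks of $M^3$ consecutive points. Choose $z_0=0,z_1,\dots,z_M\in\mathbb Z^d$, independently of $n$, so that for $r\ge1$ the first coordinate of $z_r-z_{r-1}$ is nonzero and
$$|\zeta z_r-V_{rM^3}\hat e|\le10.$$
Consider block $r$ of an arch starting in cell $y$. By (12), it begins within $C\sqrt m\,\ell$ of $\zeta\ell(y+z_{r-1})$ and ends within $C\sqrt m\,\ell$ of $\zeta\ell(y+z_r)$. We say that it goes from $y+z_{r-1}$ to $y+z_r$.

Since $Q\to\infty$, there is an integer $J$, coprime to the first coordinates of all the $z_r-z_{r-1}$, with
$$JW=(1+1/M+o(1))\,Q.$$
For each label and each lattice point whose first coordinate is divisible by $J$, form a *chain*. Starting at that point, make $J$ moves $z_1-z_0$, then $J$ moves $z_2-z_1$, and so on. Realize each move of type $r$ by the block number $r$, with the given label, that goes between its endpoints.

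Each block belongs to exactly one chain. Indeed, if block $r$ starts at the lattice point $y'$, then exactly one $i\in\{0,\dots,J-1\}$ makes the first coordinate of
$$y'-Jz_{r-1}-i(z_r-z_{r-1})$$
divisible by $J$.

Discard the chains that need a block of an arch that is missing or not contained in $H$. Chains have diameter $O(Q\ell)=o(1)$, so this loses only $o(n)$ units.

*Step 4: Cost of the chains.* A chain has $JW$ units, and we evaluate (6) on it. Consider a step inside block $r$. Its parameters $\lambda$ in the chain and in the arch both lie in the interval that block $r$ occupies in the arch. That interval has length at most $2K/M$, and $|c_\lambda-c_{\lambda'}|$ is at most $|\lambda-\lambda'|$ times the length of the step.

A step between blocks has length at most $C\sqrt m\,\ell$, and its cost $c_\lambda$ is at most twice its length. There are at most $M$ such steps per arch, and $M\sqrt m=m/M$.

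Over all subcubes there are at most $(1+o(1))\nu n$ arches, real or fictitious. By (12), (13) and $c_\lambda\ge0$,
$$\sum_{\text{chains}}I\le(\nu S+C/M)\,n\ell,\tag{16}$$
and the total length of all steps of all chains is at most $Cn\ell$.

*Step 5: Full trips.* If a chain has at least $Q$ real units, keep exactly $Q$ of them and use them as a trip. Deleting units does not lengthen the route through the depot. For large $n$, at most a fraction $1/M$ of the units is deleted. Hence the mean distance of the units from the depot changes by at most $1/M$ times the length of the chain. These trips are full, so by (6) their total excess exceeds the bound (16) by at most $Cn\ell/M$.

In every other chain, at least a fraction $1/(3M)$ of the units is fictitious. These chains contain at most $CM\varepsilon n=Cn/M$ units in expectation, and we discard them. In all, at most $Cn/M$ real units remain in expectation. By (14),
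$$\limsup\nolimits^*\Delta^R\le\nu S+C/\sqrt M.$$
Let $M\to\infty$ and use (15). ∎

## 4. ASYMPTOTIC BEHAVIOR IN HIGH DIMENSION

**Theorem 1.** *In the model of Section 1, under assumption (1), the limits as $n\to\infty$ and then $d\to\infty$ are as follows.*

| Capacity | $\lim^*\Delta^a$ | $\lim^*\Delta^b$ | $\lim^*\Delta^R$ |
|---|---|---|---|
| 1. $Q$ constant | $1-p/Q$ | $(1-1/Q)\,p\rho(p)$ | $\sigma_Q$ (binary demand only) |
| 2. $1\ll Q\ll n^{1/d}$ | $1$ | $p\rho(p)$ | $\sigma_\infty$ |
| 3. $Q\gg n^{1/d}$ | $1$ | $p\rho(p)$ | $p$ |

**Proof.** Propositions 2 and 4 give
$$\lim\nolimits^*\frac{E[\min_\tau T_\tau]}{n\ell}=p\rho(p),\qquad \lim\nolimits^*\frac{E[\min_\tau L_\tau]}{n\ell}=1.\tag{17}$$
The limits of $\Delta^a$ and $\Delta^b$ now follow from Proposition 1. Those of $\Delta^R$ in Cases 1 and 2 follow from Propositions 3 and 5.

In Case 3, $E[\mathrm{Rad}]=o(n\ell)$. By (F2), $E[R]$ is within $o(n\ell)$ of the expected length of a shortest tour through the depot and the $N$ customers with positive demand. Apply the second limit in (17) to these customers. Their normalizing factor is $(N/n)^{1-1/d}n\ell$, and $N/n\to p$. This gives the limit $p$. ∎

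In Case 3 the radial term is negligible, so $\rho(p)$ is the limiting ratio of the *total* expected costs of Strategy **b** and re-optimization. We next locate this constant.

**Theorem 2.** *For $0<p<1$ we have $1<\rho(p)\le\sqrt{2-p}$. Moreover,*
$$\rho(p)\ge\frac p{1-t}\cdot\frac{1+t}{\sqrt{1+t^2}}\tag{18}$$
*whenever $0<t<1$ and $t\,s(t)\le q$, where $s(t)=\sqrt{1+(1-t)^2/(1+t^2)}$. Consequently $\rho(p)\to\sqrt2$ as $p\to0$.*

**Proof.** The upper bound was shown in Section 1. Let $f=1+f_1z+\cdots$. Every $G_kf$ has constant coefficient 1. Its coefficient of $z$ is $f_1$ for $k=1$ and $1+f_1$ for $k\ge2$. One of these has modulus at least $1/2$, so
$$F(f)\ge1+(\sqrt5/2-1)\min(p,q).$$

On the unit circle, summing geometric series gives
$$\sum_{k\ge1}(1-t)t^{k-1}|G_k(z)|^2=\frac{1+t}{|1-tz|^2}.$$
The mean of $f(z)/(1-tz)$ over the circle is $f(0)=1$. Parseval's identity therefore yields
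$$\sum_{k\ge1}(1-t)t^{k-1}\big\langle G_kf,\;G_k\cdot(1-tz)\big\rangle=1+t.$$
By (3) and Bernoulli's inequality, $\|G_k\cdot(1-tz)\|\le\sqrt{1+t^2}\,s(t)^{k-1}$. The Cauchy–Schwarz inequality now gives
$$1+t\le(1-t)\sqrt{1+t^2}\,F(f)/p,$$
which proves (18).

Finally, choose $t$ with $t\,s(t)=q$, as continuity allows. Since $s(t)\le1+(1-t)^2/2$, we have $p\ge(1-t)(1+t)/2$. Hence $t\to1$ as $p\to0$. The right side of (18) is at least $(1+t)^2/(2\sqrt{1+t^2})$, which tends to $\sqrt2$. ∎

For example, $t=0.446$ and $f=1-z/2$ give $1.19<\rho(1/2)<1.22$. Theorems 1 and 2 also show that, for each $0<p<1$, the $d$-dimensional form of Bertsimas's conjecture fails for all sufficiently large $d$.

In Case 2, the a priori limits depend on the demand only through $p$, but the re-optimization limit depends on its whole law. A re-optimized trip places large demands in its middle. It places small ones near its ends, where steps are nearly radial and cost little.

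Since $\mu\int_0^1d\lambda/\kappa(\lambda)=p$, Chebyshev's integral inequality gives $\sigma_\infty\le p\pi/4$. Thus the ratio of the limits of $\Delta^b$ and $\Delta^R$ is at least $4\rho(p)/\pi$, with equality for binary demand. This ratio is unbounded over demand laws. If $K>4$ and $D\in\{0,1,K\}$ has $p_1=1/2$ and $p_K=K^{-1/2}$, then (4) gives $\sigma_\infty\le K^{-1/2}+K^{-1/4}$, while $p\rho(p)\ge1/2$.

We close with the cyclic heuristic of Bertsimas, which selects a cyclic shift of an initial tour. If that tour is a shortest one, Proposition 1 shows that the result attains the limits of Theorem 1 under Strategy **a**. Under Strategy **b** it can be far from optimal.

**Theorem 3.** *In the setting of Theorem 1, let $\tau$ be a shortest traveling salesman tour or any cyclic shift of it. Then $\lim^*E[\bar L^b_\tau-\mathrm{Rad}]/(n\ell)$ is the entry for Strategy **b** with $\rho(p)$ replaced by $\sum_kw_k\sqrt k$. This sum is asymptotic to $\sqrt{\pi/(4p)}$ as $p\to0$.*

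**Proof.** Fix $k$. Choose a window of $k$ steps of $\tau$ uniformly at random, and let $y_1,\dots,y_k$ be its steps divided by $\ell$. Let $\Gamma$ be their Gram matrix and $\Lambda=\sum_j|y_j|$. Convergence below is as $n\to\infty$ and then $d\to\infty$.

A cyclic shift changes the length of the tour by $O(1)$, so (17) gives $\limsup^*E[\Lambda]\le k$. By Markov's inequality and Lemma 2,
$$\Pr\{\det\Gamma\le\theta^{2k}\}\to0\qquad\text{for every }0<\theta<1.$$
Hadamard's inequality and the arithmetic–geometric mean inequality give $\Lambda\ge k(\det\Gamma)^{1/(2k)}$. Hence $\Lambda\to k$ in mean.

The identity is the only Gram matrix with $\Lambda\le k$ and $\det\Gamma\ge1$. By compactness, $\Gamma$ tends to the identity in probability. Therefore $|y_1+\dots+y_k|\to\sqrt k$ in probability, and also in mean, since it is at most $\Lambda$.

The distances at lag $k$ total at most $kL_\tau$, and $\sum_kkw_k<\infty$. We may thus sum over $k$ to obtain
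$$\lim\nolimits^*E[P(\tau)]/(n\ell)=\sum_kw_k\sqrt k.$$
Now apply Proposition 1. The last assertion follows from $\int_0^\infty\sqrt x\,e^{-x}dx=\sqrt\pi/2$. ∎

## 5. CONCLUDING REMARKS

In high dimension the cost of fixing a sequence can be computed exactly. For binary demand and slowly growing capacity, the nonradial cost is multiplied by $\rho(p)$ because the sequence must suit many subsets of customers. It is multiplied by a further $4/\pi$ because the sequence cannot anticipate its returns to the depot. For small capacities these losses are of second order, which is why a comparison of leading terms does not reveal them.

Our results are limits in the dimension, and we have not estimated how quickly they are approached. We note, without claiming more than a numerical resemblance, that $\pi/4$ times the empirical planar tour constant $0.712$ is $0.56$, close to Daganzo's coefficient $0.57$. Capacities of order $n^{1/d}$, and re-optimization with nonbinary demand at constant capacity, are not covered by our analysis.
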